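# Open, Closed or Unexplored: Base 3 Is Optimal under SETH for Regret-Based Path Planning with Possible Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a minimum-regret plan can be computed in a partially-known environment. For $n$ unknown regions with two successor patterns each, the size bound for the game arena of Zhao, Zhu, Feng and Yin contains the factor $n!\,2^n$. Standard dynamic programming lowers this factor to $3^n$. We prove that, under the Strong Exponential Time Hypothesis (SETH), the base 3 cannot be lowered further. More generally, for every fixed $d\ge2$, the optimal base with at most $d$ patterns per region is $d+1$. The lower bound holds for directed maps with unit costs and nested patterns, and for the task of reaching a single target. On these maps, worst-case planning is one shortest-path search. The bound also applies to deterministic online planners that minimize regret exactly, and to the optimal competitive ratio of a directed Canadian traveller instance.

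**Key words:** regret; LTL planning; partially-known environments; fine-grained complexity.

## 1 Introduction

A robot often has to plan with a map whose connections are only partly known. The missing connections are fixed, and the robot discovers them by going to look. For co-safe linear temporal logic (scLTL) tasks in this setting, Zhao, Zhu, Feng and Yin [1] (see also [2]) proposed to judge a plan by its *regret*, the largest amount by which its cost can exceed the cost achievable with hindsight. Their algorithm avoids the pseudo-polynomial unfolding of [3] and is polynomial in the size of a knowledge-based game arena. That arena records the order in which the $n$ unknown regions were explored, and its size bound contains the factor $n!\,2^n$.

The order can be forgotten. Dynamic programming over unordered knowledge is standard in stochastic routing [4] and in regret games against memoryless opponents [5]. With two patterns per unknown region, it gives the factor $3^n$.

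In this paper, we ask whether $3^n$ can be improved. There is reason to hope so. Only $2^n$ environments exist, and for a reachability task all their shortest paths can be computed in $2^n$ times polynomial time. On the other hand, consider one possible wall:

- If the passage has been seen open, both the robot and its hindsight competitor can use it.
- If it has been seen closed, neither can.
- If it is unexplored, the competitor may use it, but the robot cannot rely on it.

Worst-case planning treats the third condition like the second, and best-case planning treats it like the first. Regret distinguishes all three.

We show that this distinction is computationally unavoidable. Under SETH, no algorithm computes the minimum regret in time $(3-\varepsilon)^n$ times a polynomial, for any $\varepsilon>0$. This holds for directed unit-cost maps in which each unknown region has one possible wall and the task is $\lozenge\mathsf{target}$. With $d$ nested patterns per region, the same holds for $(d+1-\varepsilon)^n$. Both bounds match dynamic programming.

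The closest earlier lower bounds are completeness results. PSPACE-completeness is known for the competitive ratio in the Canadian traveller problem [6], for its stochastic version [7], and for mean-payoff regret against memoryless opponents [5]. Related games with a partially-known opponent are classified in [8]. These results do not identify the base of the exponential. The SETH lower bounds for planning in [9] concern problems solvable in polynomial time. To our knowledge, no tight base was known for regret-based planning or for the Canadian traveller problem.

Our reduction borrows three ideas. Encoding groups of variables by words of fixed composition comes from the hitting-set reduction of Cygan et al. [10]. Using such groups to reach bases other than 2 follows Lokshtanov, Marx and Saurabh [11]. An assignment phase followed by an examination is familiar from [6,7]. The new part is a map in which the robot can dictate what it finds in each of $m$ regions, or leave the region unexplored. The resulting word is checked with only $O(m^{2/3})$ further unknown regions, and with no help from a task automaton.

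Section 2 recalls the model and the upper bound. Section 3 introduces the source problem, and Section 4 builds the map. Section 5 states the lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Planning in Partially-Known Environments

We write $[k]=\{1,\dots,k\}$.

### 2.1 Partially-Known Weighted Transition Systems

Following [1], a *partially-known weighted transition system* (PK-WTS) is a tuple $\mathbb T=(X,x_0,\Delta,w,\mathcal{AP},L)$. Here $X$ is a finite set of states, $x_0$ is the initial state, $w$ gives positive integer transition costs, and $L$ labels states with atomic propositions from $\mathcal{AP}$.

Each state $x$ has a nonempty family $\Delta(x)\subseteq 2^X$ of *successor patterns*. It is *unknown* if $|\Delta(x)|>1$. The initial state is known, and $n$ denotes the number of unknown states. An *environment* $T\in\mathbb T$ fixes one pattern at every state. The robot observes this pattern when it reaches the state. Transitions are directed.

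**Definition 1 ($d$-Wall Map).** A $d$-wall map is a PK-WTS with unit costs and a state $t$, the only one labelled $\mathsf{target}$, such that:

1. every state has at most $d$ patterns, each obtained from the previous one by adding one successor;
2. $t$ is reachable from every state in every environment.

The task on a $d$-wall map is always $\lozenge\mathsf{target}$.

In a 2-wall map, each unknown state has exactly one possible wall. On any $d$-wall map, a shortest path in the environment with all patterns minimal is an optimal worst-case plan.

### 2.2 Strategy and Regret

A deterministic *strategy* $\xi$ maps each observed history to a successor state or to *stop*. It is *valid* for an scLTL task if, in every $T\in\mathbb T$, its path $\rho_\xi^T$ is finite and its trace is a good prefix of the task. As in [1], let

$$\mathrm{opt}(T)=\min_{\xi\text{ valid}}\mathrm{cost}(\rho^T_\xi),\qquad 
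\mathrm{reg}(\xi)=\max_{T\in\mathbb T}\big(\mathrm{cost}(\rho^T_\xi)-\mathrm{opt}(T)\big).$$

We call the difference inside the maximum the *excess* of $\xi$ in $T$.

On a $d$-wall map, $\mathrm{opt}(T)$ is the distance from $x_0$ to $t$ in $T$. Indeed, a valid strategy can follow a shortest path of $T$ while it is available, and switch to a path of the minimal environment otherwise.

### 2.3 Problem Formulation

**Problem 1 (Regret Threshold).** Given a PK-WTS, a deterministic automaton for the good prefixes of the task, and an integer $r$, decide whether some valid strategy has regret at most $r$.

The following upper bound uses the standard method of [4,5]. We include it to show that our lower bound is tight, and claim no novelty for it.

**Proposition 1.** The minimum regret and an optimal strategy can be computed in time $\prod_{x\text{ unknown}}(|\Delta(x)|+1)$ times a polynomial in the input size.

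Our lower bounds assume **SETH** [12]: for every $\eta>0$ there is a $k$ such that no deterministic algorithm decides satisfiability of $k$-CNF formulas on $\nu$ variables in time $O(2^{(1-\eta)\nu})$.

We also use the **sparsification lemma** [13], in its bounded-occurrence form [12,14]. For every $k$ and $\eta>0$ there is a constant $c_0$ with the following property. In time $2^{\eta\nu}\mathrm{poly}(\nu)$, any $k$-CNF on $\nu$ variables can be written as a disjunction of at most $2^{\eta\nu}$ $k$-CNFs on the same variables, in each of which every variable occurs in at most $c_0$ clauses.

## 3 Graded Hitting Sets

Fix $d\ge2$. The source problem of our reduction asks for a word over $d+1$ symbols. The symbols $0,\dots,d-1$ will stand for patterns, and $d$ will stand for "unexplored".

**Definition 2 (Graded Hitting Set).** An instance consists of an integer $m$, integer budgets $0\le p_1\le\dots\le p_d\le m$, and a nonempty family $\mathcal C$ of *requirements*. Each $c\in\mathcal C$ has a nonempty support $P_c\subseteq[m]$ and a threshold $\theta_c(u)\in[d]$ for every $u\in P_c$. A *solution* is a word $y\in\{0,\dots,d\}^m$ such that

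- $|\{u:y_u<e\}|\le p_e$ for every $e\in[d]$;
- every $c\in\mathcal C$ has some $u\in P_c$ with $y_u<\theta_c(u)$.

The instance is *$\kappa$-sparse* if every support has size at most $\kappa$ and every $u$ lies in at most $\kappa$ supports.

Throughout, $d$ and $\kappa$ are constants, and $O(\cdot)$ may depend on them.

**Lemma 1.** Assume SETH. For every $0<\varepsilon<1$ there is a $\kappa$ such that $\kappa$-sparse graded hitting set cannot be decided in time $O((d+1-\varepsilon)^m)$.

There may be $\kappa m$ requirements, so we cannot afford an unknown state for each of them. Instead, we name each requirement by two short coordinates.

**Lemma 2.** For a $\kappa$-sparse instance, one can compute in polynomial time maps $a:\mathcal C\to[I]$ and $b:\mathcal C\to[J]$, with $I=O(m^{1/3})$ and $J=O(m^{2/3})$, such that for all $c,c',c''\in\mathcal C$,

$$a(c')=a(c),\quad b(c'')=b(c),\quad P_{c'}\cap P_{c''}\ne\emptyset
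\quad\Longrightarrow\quad c'=c''=c. \tag{1}$$

We call $(a(c),b(c))$ the *address* of $c$. Taking $c'=c''$ in (1) shows that distinct requirements have distinct addresses.

## 4 Construction of the Partially-Known Environment

Fix a $\kappa$-sparse instance and its addresses. List each support as $u_{c,1},\dots,u_{c,\kappa}$, with repetitions if needed. Put

$$e_c(u)=\min\{\theta_c(u),d-1\},\qquad 
\Omega^+=\{\bot\}\cup([I]\times[\kappa]),\qquad 
\Omega=\Omega^+\cup([I]\times\{0\}).$$

### 4.1 Ranked Maps

We first build a directed multigraph with nonnegative integer costs, called the *ranked map*. Appendix G converts it into a $d$-wall map.

An environment gives each state a *level*, which the robot observes on arrival. Each edge has a *rank*, and is available exactly when its rank is at most the level of its tail. We write $x\to x'$ for rank 0 and $x\dashrightarrow x'$ for rank 1. In the ranked map, $\mathrm{opt}(T)$ denotes the distance to $t$, and regret is defined as before.

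There are three kinds of states.

- *Known states* have level 0. They are $h_0,\dots,h_m$, the states $z_\omega$ for $\omega\in\Omega$, and the target $t$. The initial state is $h_0$.
- *Data states* are the elements $u\in[m]$. Their levels range over $0,\dots,d-1$.
- *Switches* have level 0 (*closed*) or 1 (*open*). They comprise:
  - the *checkpoints* $G_1,\dots,G_{d+1}$;
  - the *selectors* $F_1,\dots,F_J$ and $E_1,\dots,E_I$;
  - the *gates* $\Gamma_1,\dots,\Gamma_J$, and $g_{\omega,\omega'}$ for $\omega\in\Omega$, $\omega'\in\Omega^+\setminus\{\omega\}$;
  - the *junctions* introduced in Section 4.3.

### 4.2 The Robot's Tour

The *forward edges* form four consecutive parts.

1. **Line.** For $u\in[m]$, there are edges $h_{u-1}\to h_u$, $h_{u-1}\to u$ and $u\to h_u$. Also $h_m\to G_e$ for $e\in[d]$.
2. **First scan.** There is an edge $G_d\to F_1$. For $j\in[J]$, there are edges $F_j\to F_{j+1}$, $F_j\dashrightarrow\Gamma_{j+1}$ and $\Gamma_j\to\Gamma_{j+1}$. Here $F_{J+1}$ and $\Gamma_{J+1}$ both mean $G_{d+1}$.
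3. **Second scan.** There are edges $G_{d+1}\to E_1$ and $E_i\to E_{i+1}$ for $i<I$.
4. **Corridors.** For $\omega\in\Omega$, corridor $\omega$ is a path of rank-0 edges through all gates $g_{\omega,\omega'}$, ending at $z_\omega$. Corridor $(i,\ell)$ is entered by a rank-1 edge from $E_i$. Corridor $\bot$ is entered by a rank-0 edge from $E_I$.

These edges form an acyclic graph. Number its states $0,1,2,\dots$ in topological order, starting with $h_0$. Let $\Lambda=2m+1$, and let $\tau(x)$ be $\Lambda$ times the number of $x$. A forward edge from $x$ to $x'$ costs $\tau(x')-\tau(x)$, plus 1 if $x'$ is a data state. Define

$$\Theta=\Lambda+\max_x\tau(x),\qquad \Theta^*=(d-1)\Theta,\qquad D=2d\Theta,$$
$$M=4D-\Theta^*-p_d,\qquad C=3D-\tau(G_d),\qquad A_i=M-\tau(z_{i,0})-\Lambda-C.$$

For $e\in[d-1]$, add a *loop edge* $G_e\to h_0$ of cost $\Theta-\tau(G_e)$.

The *delay* of a walk ending at $x$ is its cost minus $\tau(x)$. Entering a data state from the line adds 1 to the delay, and a loop edge adds $\Theta$. All other forward edges leave it unchanged.

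Finally, add the following *return edges*:

- $z_{i,0}\to u$, of cost $A_i$, if some $c$ has $a(c)=i$, $u\in P_c$ and $\theta_c(u)=d$;
- $u\dashrightarrow F_{b(c)}$, of cost $\Lambda$, for every $c$ and $u\in P_c$;
- $z_{i,0}\to F_j$, of cost $A_i+\Lambda$, if $(i,j)$ is not an address.

### 4.3 The Hindsight Network

We add junctions $\sigma$, $\zeta$, $\alpha'$, $\alpha_\omega$ for $\omega\in\Omega^+$, and $\beta_j$ for $j\in[J]$. The following *network edges* all cost 0.

1. $h_0\to\sigma$, and $\sigma\dashrightarrow G_e$ for $e\in[d+1]$.
2. For each $\omega\in\Omega^+$, a path of rank-1 edges from $\sigma$ through all gates $g_{\omega',\omega}$ to $\alpha_\omega$. We call it *wire $\omega$*.
3. $\alpha_\bot\dashrightarrow E_i\dashrightarrow\alpha'\dashrightarrow\beta_j$ for all $i,j$.
4. $\alpha_{(a(c),\ell)}\dashrightarrow u_{c,\ell}$ for all $c$ and $\ell\in[\kappa]$.
5. An edge of rank $e_c(u)$ from $u$ to $\beta_{b(c)}$, for all $c$ and $u\in P_c$.
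6. $\beta_j\dashrightarrow F_j\dashrightarrow\Gamma_j\dashrightarrow\zeta$ for all $j$.

Each network edge with no junction endpoint is then subdivided by a new junction, both halves having rank 1. A *route* is a path of network edges from $\sigma$ to $\zeta$. Note that corridor $\omega$ shares a gate with every wire except wire $\omega$.

### 4.4 Edges into the Target

| Name | Edge | Cost |
|---|---|---|
| finishing | $z_\omega\to t$, for $\omega\in\Omega^+$ | $M-\tau(z_\omega)$ |
| express | from $u\in[m]$ to $t$, of rank $e\in[d-1]$ | $3D-\tau(u)-p_e$ |
| selector exit | $F_j\dashrightarrow t$ | $C$ |
| gate exit | $x\dashrightarrow t$, for each gate $x$ | $D$ |
| checkpoint exit | $G_e\dashrightarrow t$ | $(\min\{e,d\}-1)\Theta$ |
| source exit | $\sigma\dashrightarrow t$ | $D$ |
| sink exit | $\zeta\dashrightarrow t$ | $D-\Lambda$ |
| emergency | $x\to t$, for each $x\ne t$ | $8D$ |

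We have $\tau(x)+p_d<\Theta$, $2p_d<\Lambda$, $\Theta\ge2\Lambda$, and $\tau(G_d)\ge\tau(u)+2\Lambda$ for each data state $u$. These inequalities give four facts.

- **(C1)** Every forward, loop and return edge costs at least $\Lambda$. In particular, $A_i>D-d\Theta-\Lambda\ge\Lambda$.
- **(C2)** Every edge into $t$, except the checkpoint exits and the sink exit, costs at least $D$. Also $D-\Lambda\ge\Theta^*$.
- **(C3)** Every finishing edge costs more than $4D-d\Theta$, hence more than $3D+\Theta^*$.
- **(C4)** Every finishing or express edge costs more than $C+\Lambda+p_d$.

There are $O(J+|\Omega|^2)=O(m^{2/3})$ switches, and all costs are polynomial in $m$.

The intuition is as follows. Junctions are too risky for the robot, so the network serves only its hindsight competitor. An unvisited checkpoint may offer the competitor a cheap exit. To rule this out, the robot traverses the line $d$ times.

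During pass $e$, the robot enters the data states where it wants level $e-1$. If it is shown a higher level while it is within budget, it leaves by an express edge with acceptable regret. In effect, the robot writes a word $y$.

The environment then names a requirement through the two scans. The robot can answer in two ways. It can choose a corridor that leaves one wire intact, where a wall it has already seen cuts the remaining route. Alternatively, it can return to a data state and use a passage it has already seen open. An unexplored data state supports neither answer.

## 5 Lower Bounds for Regret-Based Planning

### 5.1 Properties of the Construction

We first describe the hindsight cost in the ranked map.

**Lemma 3.** Every environment $T$ satisfies $\mathrm{opt}(T)<4D$. Moreover:

(a) If $e\in[d]$ and $G_1,\dots,G_{e-1}$ are closed, then $\mathrm{opt}(T)\ge(e-1)\Theta$.

(b) If all checkpoints are closed and no route is available, then $\mathrm{opt}(T)\ge D$.

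(c) Suppose all junctions are open. Then $\mathrm{opt}(T)\le D$. If a route is available, then $\mathrm{opt}(T)\le D-\Lambda$. If $G_e$ is open, then $\mathrm{opt}(T)\le(\min\{e,d\}-1)\Theta$.

The next two propositions show that regret $3D$ is achievable exactly when the instance has a solution.

**Proposition 2.** If the instance has a solution, then some valid strategy on the ranked map has regret at most $3D$ and visits each state at most $d$ times.

**Proposition 3.** There is a polynomial-time rule that assigns levels to states as they are first visited, and extracts a word $y$ from the run, with the following property. For every valid strategy, either $y$ is a solution, or the excess in the resulting environment is at least $3D+1$.

### 5.2 Main Results

The reduction itself needs no complexity assumption.

**Theorem 1.** Fix $d\ge2$ and $\kappa$. From a $\kappa$-sparse graded hitting set instance of length $m$, one can compute in polynomial time a $d$-wall map with

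$$n=m+O(m^{2/3})$$

unknown states, and an integer $r$, such that the instance has a solution if and only if the minimum regret is at most $r$.

**Theorem 2.** Assume SETH. For every $d\ge2$ and $0<\varepsilon<1$, no deterministic algorithm solves Problem 1 on $d$-wall maps in time

$$(d+1-\varepsilon)^n\,|X|^{O(1)}.$$

**Remark 1.** Proposition 1 gives time $(d+1)^n$ times a polynomial for all scLTL tasks, given their automata, and all PK-WTSs with at most $d$ patterns per state. Thus, under SETH, the optimal base is exactly $d+1$. In particular, the factor $n!\,2^n$ of [1] can be lowered to $3^n$, but to no smaller base, even for the task $\lozenge\mathsf{target}$.

### 5.3 Other Planning Problems

One might try to avoid this cost by planning only the next move. That does not help.

**Corollary 1.** Assume SETH, and let $d\ge2$ and $0<\varepsilon<1$. No deterministic planner implements a minimum-regret strategy on every $d$-wall map while computing each move from the map and the history in time $(d+1-\varepsilon)^n|X|^{O(1)}$.

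The *competitive ratio* of a strategy is $\max_T\mathrm{cost}(\rho^T_\xi)/\mathrm{opt}(T)$. On 2-wall maps, minimizing it is a directed Canadian traveller problem with $n$ uncertain edges.

**Corollary 2.** Let $d\ge2$. Whether a $d$-wall map admits a strategy of competitive ratio at most a given rational number can be decided in time $(d+1)^n$ times a polynomial in the input size. Under SETH, the base $d+1$ cannot be replaced by a smaller constant.

## 6 Conclusions

Under SETH, exact regret-based planning has optimal exponential base $d+1$ in the number of unknown regions, where $d\ge2$ bounds the number of patterns per region. One-way passages and a single target already force this cost. Our proof uses directed transitions and an exact threshold. It does not determine the base for two-way grid maps, for approximate regret, or for randomized strategies.

## Appendix A. Proof of Proposition 1

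A *knowledge vector* $K$ assigns to each unknown state either a pattern or the symbol $*$, meaning unexplored. There are $\prod_x(|\Delta(x)|+1)$ such vectors. A *configuration* $(x,q,K)$ consists of the current state, automaton state and knowledge.

For a real function $\gamma$ on knowledge vectors, let $V_\gamma(x,q,K)$ be the least value of

$$\text{remaining cost}+\gamma(\text{final knowledge})$$

that the robot can guarantee while stopping in an accepting automaton state. The value is $\infty$ if acceptance cannot be guaranteed.

Process the vectors $K$ in decreasing order of their number of explored states. While $K$ is unchanged, there is no uncertainty. So $V_\gamma(\cdot,\cdot,K)$ is found by a shortest-path computation on pairs $(x,q)$, with two terminal options:

- stop in an accepting automaton state, at price $\gamma(K)$;
- move to an unexplored state $x'$, at price $w(x,x')+\max_{o\in\Delta(x')}V_\gamma(x',q',K[x'\mapsto o])$, where $q'$ is the next automaton state.

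This gives $V_\gamma$ and an optimal strategy within the claimed time.

Let $br(K)=\min\{\mathrm{opt}(T):T\text{ extends }K\}$. The environments that produce a given complete run of a strategy are exactly those extending its final knowledge. Hence the minimum regret is $V_{-br}$ at the initial configuration.

It remains to compute $br$. Call a move *safe* if all configurations it can lead to have $V_0<\infty$. A run belongs to some valid strategy exactly when all its moves are safe and it ends in acceptance. Necessity is clear. For sufficiency, follow the run while the observations agree with it, and otherwise switch to a strategy attaining $V_0$.

One shortest-path search over safe moves gives the least cost $f(K)$ of such a run with final knowledge $K$. In increasing order of the number of explored states, compute

$$\bar f(K)=\min\Big\{f(K),\ \min_{x\text{ explored in }K}\bar f(K[x\mapsto *])\Big\}.$$

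For a complete vector $T$, we have $br(T)=\mathrm{opt}(T)=\bar f(T)$. For any other $K$ and any $x$ unexplored in $K$, we have $br(K)=\min_o br(K[x\mapsto o])$. Both recursions take the claimed time. ∎

## Appendix B. Proof of Lemma 1

Suppose that for some $\varepsilon$ such an algorithm exists for every $\kappa$. Define $\eta>0$ by

$$\log_2(d+1-\varepsilon)=(1-3\eta)\log_2(d+1).$$

Let $B=(d+1)g$. Call a word in $\{0,\dots,d\}^B$ *balanced* if each symbol occurs $g$ times. The number $W$ of balanced words is the largest of at most $(B+1)^d$ multinomial coefficients with sum $(d+1)^B$. Hence $W\ge(d+1)^B/(B+1)^d$.

Fix $g$ so large that $\mu=\lfloor\log_2W\rfloor$ satisfies $B\log_2(d+1)\le(1+\eta)\mu$. Fix an injection from $\{0,1\}^\mu$ to balanced words, and call its images *codewords*.

Take a $k$-CNF on $\nu$ variables, padded so that $\mu$ divides $\nu$. Sparsify it with parameter $\eta$, and discard formulas containing an empty clause. For each remaining formula, split the variables into groups of size $\mu$, and give each group a block of $B$ coordinates. Set

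$$m=B\nu/\mu,\qquad p_e=eg\nu/\mu.$$

Impose two kinds of conditions on $y$.

1. On each block, $y$ is coordinatewise at most some codeword.
2. For each clause, there is a block containing one of its variables on which $y$ is coordinatewise at most a codeword whose assignment satisfies the clause.

The encoding of a satisfying assignment meets the budgets and all conditions. Conversely, suppose $y$ meets them. By the first condition, each block has at least $eg$ entries below $e$. The budgets force equality for every $e$, so each block is balanced. A balanced word that is at most a codeword equals it, since their sums agree. Thus $y$ encodes an assignment, and the second condition says that this assignment satisfies the formula.

Each condition depends on a set $U$ of at most $kB$ coordinates and remains true when entries decrease. For each $y^\circ\in\{0,\dots,d\}^U$ violating it, create a requirement with support $\{u\in U:y^\circ_u\ge1\}$ and thresholds $y^\circ_u$. The support is nonempty because the zero word satisfies the condition. This requirement says that $y|_U\not\ge y^\circ$. By monotonicity, these requirements together are equivalent to the condition.

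Each coordinate occurs in at most $1+\mu c_0$ conditions, and each condition yields at most $(d+1)^{kB}$ requirements. So the instance is $\kappa$-sparse for a constant $\kappa$.

The total time to decide the original formula is

$$2^{\eta\nu}\,2^{(1-3\eta)(1+\eta)\nu}\,\mathrm{poly}(\nu)=O(2^{(1-\eta)\nu}).$$

Since $\eta$ does not depend on $k$, this contradicts SETH. ∎

## Appendix C. Proof of Lemma 2

We have $|\mathcal C|\le\kappa m$, and each support meets at most $\kappa^2$ supports, including itself. Greedily partition $\mathcal C$ into at most $\kappa^2$ classes with pairwise disjoint supports. Cut each class into groups of size at most $s=\lceil m^{1/3}\rceil$, and let $b(c)$ be the index of the group of $c$. This needs $J\le\kappa^2+\kappa m/s$ groups.

Join two distinct requirements if the support of one meets the support of a member of the other's group. This graph has degree at most $2s\kappa^2$. Let $a$ be a greedy proper colouring with $I=2s\kappa^2+1$ colours.

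Under the hypothesis of (1), $c'\ne c$ would make $c'$ and $c$ adjacent and of the same colour. So $c'=c$. Then $c''$ and $c$ belong to one group and have intersecting supports, so $c''=c$. ∎

## Appendix D. Proof of Lemma 3

Follow rank-0 forward edges from $h_0$ to $z_\bot$, avoiding data states, and take the finishing edge. This path is always available and costs $M<4D$.

(a) An available checkpoint exit costs at least $(e-1)\Theta$. By (C2), every other edge into $t$ costs at least $\Theta^*$.

(b) By (C2), a path of cost below $D$ must end with the sink exit, which costs $D-\Lambda$. By (C1), all its earlier edges are then network edges. It therefore contains an available route, a contradiction.

(c) Go from $h_0$ to $\sigma$. Then take, respectively, the source exit, the route and the sink exit, or the edge to $G_e$ and its exit. ∎

## Appendix E. Proof of Proposition 2

Let $y$ be a solution. Whenever the robot stands on an open checkpoint or gate, it takes that state's exit. Otherwise it proceeds as follows.

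**Passes.** For $e=1,\dots,d$, it traverses the line and enters exactly the data states with $y_u=e-1$. It then goes to $G_e$, and takes the loop edge if $e<d$. If a data state entered in pass $e$ has level at least $e$, it takes the express edge of rank $e$.

During pass $e$, the delay is at most $(e-1)\Theta+p_e$. Leaving by an express edge therefore gives total cost at most $3D+(e-1)\Theta$. The checkpoints $G_1,\dots,G_{e-1}$ are closed, so the excess is at most $3D$ by Lemma 3(a).

Along all forward edges used by this strategy, the delay stays at most $\Theta^*+p_d$. Leaving by a checkpoint or gate exit thus gives total cost below $d\Theta+D\le3D$, which is also acceptable.

From now on, assume that none of these early exits occurs. Then every $u$ with $y_u<d$ has been visited and has level at most $y_u$.

**Scans.** The robot walks to the first open $F_j$, and then through $\Gamma_{j+1},\dots,\Gamma_J$ to $G_{d+1}$. It next walks to the first open $E_i$. If no $F_j$ is open, or no $E_i$ is open, it instead follows rank-0 edges to corridor $\bot$.

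**Corridor.** If both $i$ and $j$ have been found, there are three cases.

1. The pair $(i,j)$ is not an address. The robot takes corridor $(i,0)$ and then $z_{i,0}\to F_j\dashrightarrow t$.
2. The pair is the address of $c$, and some visited $u=u_{c,\ell}$ has level below $e_c(u)$. The robot takes corridor $(i,\ell)$.
3. The pair is the address of $c$, and case 2 does not apply. Choose $u\in P_c$ with $y_u<\theta_c(u)$. This state has been visited, and its level is below $\theta_c(u)$ but at least $e_c(u)$. Hence $\theta_c(u)=d$ and its level is $d-1\ge1$. The robot takes corridor $(i,0)$ and then $z_{i,0}\to u\dashrightarrow F_j\dashrightarrow t$.

After a corridor in $\Omega^+$, it takes the finishing edge. In every case, the total cost is $M$ plus the delay at the end of the corridor, hence at most $4D$. All checkpoints are closed. By Lemma 3(b), it suffices to show that no route is available.

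Let $\omega$ be the chosen corridor. Its gates are closed, so every wire other than wire $\omega$ is cut. This settles $\omega=(i,0)$, which has no wire.

If $\omega=\bot$, all $F_j$ or all $E_i$ are closed. Every route through $\alpha_\bot$ contains a selector of each kind, so none is available.

Finally, let $\omega=(i,\ell)$ as in case 2. An available route would continue from $\alpha_\omega$ through some $u_{c',\ell}$ with $a(c')=i$, and then through $\beta_{j'}$, $F_{j'}$ and $\Gamma_{j'}$. We must have $j'=j$, because $F_{j'}$ is closed for $j'<j$ and $\Gamma_{j'}$ is closed for $j'>j$.

The edge from $u_{c',\ell}$ to $\beta_j$ comes from some $c''$ with $b(c'')=j$. By (1), $c'=c''=c$. This edge therefore leaves $u=u_{c,\ell}$ and has rank $e_c(u)$, which exceeds the level of $u$. It is unavailable.

The strategy always reaches $t$. It visits each $h_u$ at most $d$ times and every other state at most twice. ∎

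## Appendix F. Proof of Proposition 3

Call the robot's first visit to any of $F_1,\dots,F_J$ its *arrival*. Assign levels at first visits by the following rules.

- **(R1)** Junctions, checkpoints and gates are closed.
- **(R2)** Before arrival, the $k$-th distinct data state visited gets level $|\{e\in[d-1]:p_e<k\}|$. Data states first visited later get level 0. Let $y_u$ be the level of $u$ if it is visited before arrival, and $d$ otherwise.
- **(R3)** Call the arrival *regular* if it comes from $G_d$, all of $G_1,\dots,G_{d-1}$ have been visited, and the delay is at most $\Theta^*+p_d$. If it is regular and $y$ violates some requirement, choose one such $c$ and make $F_{b(c)}$ and $E_{a(c)}$ open. Every other visited selector is closed.

States that are never visited get their highest level. This defines an environment $T$ in which the strategy produces exactly this run. Since the strategy is valid, the run reaches $t$, and we end it there.

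By (R2), $y$ meets the budgets $p_1,\dots,p_{d-1}$. Also, a data state gets level at least $e$ only when more than $p_e$ data states have been visited.

A run using an emergency edge has excess above $4D$ by Lemma 3. A visited junction is closed, so it forces an emergency edge. We may therefore assume that the run uses neither junctions nor emergency edges. Then:

- all junctions are open in $T$, so Lemma 3(c) applies and $\mathrm{opt}(T)\le D$;
- the run uses no network edge, gate exit or checkpoint exit.

Costs are integers, so it suffices to show that the excess is above $3D$ unless $y$ is a solution.

**Case 1: there is no arrival.** The run consists of forward edges and some number $k$ of loop edges, followed by an express edge of some rank $e$. More than $p_e$ data states were visited. The delay before the last edge is thus above $k\Theta+p_e$, and the total cost is above $3D+k\Theta$.

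At most $k$ checkpoints were visited, and $G_d$ was not among them. Hence some $G_{e'}$ with $e'\le\min\{k+1,d\}$ is open. Lemma 3(c) gives $\mathrm{opt}(T)\le k\Theta$, so the excess is above $3D$.

**Case 2: the arrival is not regular.** All visited selectors are closed. The robot must continue to corridor $\bot$ and take its finishing edge.

If one of $G_1,\dots,G_d$ is unvisited, it is open and $\mathrm{opt}(T)\le\Theta^*$. The excess is then above $3D$ by (C3).

Otherwise, the arrival came from $G_d$ with delay above $\Theta^*+p_d$. The total cost exceeds $M+\Theta^*+p_d=4D$, so again the excess is above $3D$.

**Case 3: the arrival is regular.** At least $d-1$ loop edges were used. The delay at arrival is therefore at least $\Theta^*+|\{u:y_u<d\}|$, so $y$ also meets the budget $p_d$.

Suppose that $y$ is not a solution. Let $c$ be the violated requirement chosen in (R3), with address $(i,j)$. After arrival, the robot follows forward edges, with delay at least $\Theta^*$, until it does one of three things.

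*(i) It takes the exit of $F_j$.* The total cost is at least $\tau(F_j)+\Theta^*+C>3D+\Theta^*$. The checkpoint $G_{d+1}$ is unvisited, so $\mathrm{opt}(T)\le\Theta^*$. The excess is above $3D$.

*(ii) It takes the finishing edge of $z_\omega$.* Here $\omega=\bot$ or $\omega=(i,\ell)$ with $\ell\ge1$. The total cost is at least $M+\Theta^*=4D-p_d$.

The gates of wire $\omega$ lie in other corridors, so they are unvisited and open. The selector $F_j$ is open. The gate $\Gamma_j$ is also unvisited and open, since the robot could enter that chain only at $\Gamma_{j+1}$.

If $\omega=\bot$, a route through $E_i$ and $\beta_j$ is therefore available. If $\omega=(i,\ell)$, put $u=u_{c,\ell}$. Since $c$ is violated, $y_u\ge\theta_c(u)\ge e_c(u)$. The level of $u$ is $y_u$ if it was visited and $d-1$ otherwise, so it is at least $e_c(u)$. A route through $u$ and $\beta_j$ is available.

In both cases, $\mathrm{opt}(T)\le D-\Lambda$. The excess is at least $3D+\Lambda-p_d>3D$.

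*(iii) It takes a return edge from $z_{i,0}$.* Suppose the excess is at most $3D$, so the total cost is at most $4D$. Reaching $z_{i,0}$ cost at least $\tau(z_{i,0})+\Theta^*$. The rest of the run therefore costs at most

$$A_i+\Lambda+C+p_d.$$

Its first edge costs at least $A_i$. By (C4), its last edge is neither a finishing nor an express edge. So the last edge is the exit of an open visited selector, which must be $F_j$.

The part from $z_{i,0}$ to this exit costs less than $A_i+2\Lambda$. By (C1), it is either a single edge $z_{i,0}\to F_j$ or a path $z_{i,0}\to u\dashrightarrow F_j$. The single edge does not exist, because $(i,j)$ is an address.

In the remaining case, $u$ is visited and has positive level. By (R2), it was visited before arrival, so $y_u<d$. The first edge comes from some $c'$ with $a(c')=i$ and $\theta_{c'}(u)=d$. The second comes from some $c''$ with $b(c'')=j$ and $u\in P_{c''}$. By (1), $c'=c$. Thus $y_u<\theta_c(u)$, contradicting the choice of $c$. ∎

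## Appendix G. Proof of Theorem 1

Let $N$ be the number of states of the ranked map. Put

$$H=2(d+1)N+1,\qquad r=3DH+2dN.$$

For each state $x\ne t$ and each of its possible levels $e$, add a known state $x^e$. At level $\lambda$, the successor pattern of $x$ is $\{x^0,\dots,x^\lambda\}$. For every edge from $x$ to $x'$ of rank at most $e$ and cost $w$, add a directed path of $Hw+1$ transitions from $x^e$ to $x'$, with new known interior states. Give $t$ a self-loop, and give every transition unit cost.

The result is a $d$-wall map: the emergency edges keep $t$ reachable from every state. It has polynomial size, and its unknown states are the data states and switches. Hence $n=m+O(m^{2/3})$.

Environments of the two maps correspond. So do strategies, because no information is gained at the added states. A walk with $k$ edges and cost $W$ now costs $HW+2k$. The new hindsight cost $\mathrm{opt}'$ therefore satisfies

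$$H\,\mathrm{opt}(T)\le\mathrm{opt}'(T)\le H\,\mathrm{opt}(T)+2N.$$

If the instance has a solution, the strategy of Proposition 2 uses at most $dN$ edges. Its new regret is at most $3DH+2dN=r$.

Conversely, an excess of at least $3D+1$ becomes an excess of at least $H(3D+1)-2N=r+1$. By Proposition 3, regret at most $r$ is therefore possible only if the instance has a solution. ∎

## Appendix H. Proofs of Theorem 2 and the Corollaries

**Theorem 2.** Suppose such an algorithm exists. For every fixed $\kappa$, Theorem 1 lets us decide $\kappa$-sparse graded hitting set in time

$$(d+1-\varepsilon)^{m+O(m^{2/3})}\,\mathrm{poly}(m)=O\big((d+1-\varepsilon/2)^m\big).$$

This contradicts Lemma 1. ∎

**Corollary 1.** Run the planner on the map of Theorem 1 for at most $r+|X|$ moves, assigning levels by the rule of Proposition 3. Check whether the extracted word $y$ is a solution.

If the instance is solvable, the planner has regret at most $r$. Since $\mathrm{opt}'(T)<|X|$, it reaches $t$ within the allowed number of moves. By Proposition 3 and Appendix G, $y$ is then a solution. If the instance is unsolvable, the check fails.

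Thus polynomially many calls to the planner decide the instance, and Lemma 1 is contradicted as above. ∎

**Corollary 2.** Competitive ratio at most $R$ is achievable exactly when $V_{-R\cdot br}\le0$ at the initial configuration. Appendix A gives the upper bound.

For the lower bound, take the map of Theorem 1 and prepend a directed path of $B=r|X|+1$ unit transitions. Set $R=1+r/B$. Consider a run that has excess $\delta$ in an environment $T$ of the map before this change. Its ratio in the new map is at most $R$ exactly when

$$\delta\le r+\frac{r\cdot\mathrm{opt}'(T)}{B}.$$

The last fraction is below 1 and $\delta$ is an integer, so this is equivalent to $\delta\le r$. The number of unknown states is unchanged, and the size remains polynomial. Theorem 1 and Lemma 1 now apply as before. ∎
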